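# The Cost of Consistent Results for SPARQL Property Paths over a Changing Web

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartig and Pirrò call a SPARQL pattern *Web-safe* if finitely many lookups suffice to evaluate it over a Web of Linked Data. Their Web stays fixed during the evaluation. We determine the price of dropping this assumption. Suppose that the Web involves at most $n$ IRIs and that, up to bursts of four, at most one IRI's description changes per $\rho\ge2$ lookups. Let $\lambda=n/\rho\ge2$. For every Web-safe pattern, we give a randomized client that returns, with probability $1-\varepsilon$, the exact result for some moment of its run. It needs no help from publishers and makes $n(\lambda/\varepsilon)^{O(\lambda)}$ lookups in expectation. For large $\rho$ and $\lambda$ the exponent is $(1+o(1))\lambda$. We prove a matching lower bound for every Web-safe property path from an IRI to a variable that contains a concatenation or a star. Such paths with a star need $n2^{\Omega(\lambda)}$ lookups even if each answer may refer to its own moment and documents state when they were last modified.

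## 1 Introduction

Linked Data can be queried without first being collected in a central store. A client looks up an IRI, reads the triples that describe it, and follows the links it finds. Hartig and Pirrò [1] gave SPARQL property paths a semantics for this setting. They observed that some patterns cannot be evaluated with finitely many lookups, called the others *Web-safe*, and proposed a syntactic test and an evaluation algorithm.

A main reason to query the live Web is that its data changes. Yet Web-safeness is defined over a Web that stands still until the client has finished. If documents are edited in the meantime, a traversal may report an answer that never held, or miss one that held throughout. This raises two questions: *"Can a Web-safe pattern still be evaluated correctly while the Web changes?"* and *"How many lookups does that take?"*

We consider Webs with at most $n$ IRIs in which, up to bursts of four, at most one description changes per $\rho$ lookups. The decisive parameter is $\lambda=n/\rho$, roughly the number of changes that fit into one complete crawl. Our contributions are the following.

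1. For $\rho,\lambda\ge2$, every Web-safe pattern has a client that returns the exact result for some moment of its run, with error probability $\varepsilon$. It makes $n(\lambda/\varepsilon)^{O(\lambda)}$ lookups in expectation, and $n(\lambda/\varepsilon)^{(1+o(1))\lambda}$ as $\rho,\lambda\to\infty$ (Theorem 1).

2. This is optimal, including the leading constant in the exponent. Every Web-safe path from an IRI to a variable that contains a concatenation or a star needs $n(\lambda/\varepsilon)^{(1-o(1))\lambda}$ lookups (Theorem 2). In particular, the error cannot be reduced at the usual logarithmic cost.

3. If each answer may refer to its own moment, the star decides the cost of these paths. Without a star, polynomially many lookups suffice, provided $n$ is known and $\rho$ exceeds a constant (Proposition 1). With a star, $n2^{\Omega(\lambda)}$ lookups are necessary, even if documents carry modification times (Theorem 3). For such documents and $\rho\ge320$, we show that $n^22^{O(\lambda)}$ lookups suffice (Proposition 2).

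Section 2 discusses related work and Section 3 sets up the model. Section 4 proves the matching bounds, Section 5 studies the relaxations, and Section 6 concludes.

## 2 Related Work

Web-safeness is studied in [1], in its journal version [2], and for the language LDQL [3]. These works build on Hartig's computability results [4] and evaluate a query over one fixed Web. For the hypertext Web, Abiteboul and Vianu [5] studied what can be computed by browsing; our Lemma 1 is a routine genericity argument in their tradition. Mendelzon and Milo [6] also considered a Web that changes during evaluation. Their concern was computability, whereas ours is the cost at a given rate of change.

Our main correctness condition is linearizability [7] of a read-only operation. The atomic snapshot algorithms of Afek et al. [8] achieve it by reading all registers twice. They rely on writers that mark their updates and take snapshots on behalf of readers. Without such marks, a value can change and change back unnoticed, which is known as the ABA problem [9]. Recent work gives impossibility results for adaptive snapshot objects with invisible reads [10] and analyzes paged scans of a changing table [11]. In the evolving-graph model of Anagnostopoulos et al. [12], an algorithm probes a graph that undergoes random changes. Our changes are worst-case, and publishers follow no protocol. We know of no earlier bounds for randomized snapshots that rely only on a limit on the rate of change.

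Three of our techniques have precedents. The acceptance rule in Section 4.1 weights candidates exponentially in a score, as the exponential mechanism does [13]. Theorem 3 refreshes the shares of a secret bit, as in proactive secret sharing [14], and its percolation argument is close in spirit to the leakage diagrams of Dziembowski et al. [15]. Proposition 2 randomizes the double reading of [8].

## 3 Formal Framework

### 3.1 Preliminaries

We use the definitions of [1]. A *Web* $W$ consists of finitely many documents, each a finite set of RDF triples, and a partial map from IRIs to documents. A *lookup* of an IRI $u$ returns its document, if there is one. The *context* $C^W(u)$ consists of the triples in that document whose subject is $u$. It is empty if there is no document. We assume that blank nodes keep their labels between lookups; our lower bounds use no blank nodes.

A *path expression* is built from IRIs and negated sets of IRIs by inversion, concatenation (/), alternative and star. *Graph patterns* are built from path patterns $\langle\alpha,e,\beta\rangle$ by AND, UNION and OPT. We write $[\![P]\!]_W$ for the multiset of solutions of $P$ under context-based semantics. A pattern is *Web-safe* if some algorithm computes $[\![P]\!]_W$ for every $W$ with finitely many lookups and no other access to $W$.

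We need two facts, both immediate by induction on the semantics.

- **(F1)** The result $[\![P]\!]_W$ depends only on the union of all contexts and on the set of terms occurring in $W$. It mentions only terms of $W$ or $P$, and it commutes with every permutation of the IRIs that fixes those of $P$.
- **(F2)** Let $a$ be an IRI, and let $L(e)$ be the language of $e$ over IRIs and inverted IRIs. Suppose that $a$ occurs in $W$ or that $e$ has no star. Then the values of $?x$ in $[\![\langle a,e,?x\rangle]\!]_W$ are the ends of the walks from $a$, in the union of all contexts, that spell a word of $L(e)$.

A *cache* stores a context for each of finitely many IRIs. It is *closed* if it has an entry for every IRI that occurs in $P$ or in a stored context. It is *current* for $W$ if every stored context equals the one in $W$. We also regard a cache as a Web with one document per entry.

**Lemma 1.** *If $P$ is Web-safe and the cache $K$ is closed and current for $W$, then $[\![P]\!]_W=[\![P]\!]_K$.*

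The proof is in Appendix A.

A *navigation pattern* is a Web-safe pattern $\langle a,e,?x\rangle$ in which $a$ is an IRI. An example from [1] is $\langle\mathsf{Tim},\mathsf{knows}^*/\mathsf{name},?n\rangle$. In a navigation pattern, no word of $L(e)$ contains an inverted letter. Otherwise, take a Web consisting of one path from $a$ through fresh IRIs that spells such a word. Its end is an answer but does not occur in the smallest closed and current cache, contradicting Lemma 1.

### 3.2 Data Model

We measure time in lookups.

**Definition 1.** An *evolving Web* is a sequence $W_1,W_2,\dots$ of Webs. A *change at time $t$* is an IRI $u$ with $C^{W_t}(u)\ne C^{W_{t+1}}(u)$. For a positive integer $\rho$, the sequence is *$\rho$-slow* if, for all $s<t$, the total number of changes at times $s,\dots,t-1$ is at most
$$4+(t-s)/\rho .$$
It has *size at most $n$* if at most $n$ IRIs occur in the pattern and in all contexts of all states together, and each state contains at most $n$ other terms.

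The burst allowance of four is used in Theorem 3. Theorem 2 needs only single changes that are $\rho$ steps apart. Throughout, the pattern is fixed and $\lambda=n/\rho$.

A *client* is a randomized algorithm whose $t$-th lookup is answered from $W_t$. The sequence is fixed before the client tosses its coins.

**Definition 2.** Consider a run that halts after $T\ge1$ lookups.

- Its output is *snapshot-consistent* if it equals $[\![P]\!]_{W_t}$ for some $t\le T$.
- Its output is *answer-wise consistent* if, ignoring multiplicities, it contains every solution that holds in all of $W_1,\dots,W_T$, and only solutions that hold in at least one of them.

A client has one of these properties *with error $\varepsilon$* if, on every $\rho$-slow evolving Web of size at most $n$, its output has the property with probability at least $1-\varepsilon$. Its *cost* is the supremum, over these Webs, of its expected number of lookups.

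Our lower bounds allow clients that know $n$ and $\rho$ and have unlimited memory and computing power. In the Webs used for these bounds, each document consists of a single context.

**Example 1.** Consider $\langle\mathsf{Tim},\mathsf{knows}/\mathsf{name},?n\rangle$, and suppose Tim knows many people. The algorithm of [1] reads Tim's document and then visits them in turn, Bob last. Meanwhile Tim deletes his link to Bob, and later Bob changes his name. The algorithm reports Bob's new name, which was never an answer. Its output is consistent in neither sense.

## 4 Snapshot-Consistent Evaluation

### 4.1 A Client for All Web-Safe Patterns

When $\lambda$ is large, every crawl may overlap many changes. Nevertheless, consistent evaluation remains possible.

**Theorem 1.** *Let $P$ be a Web-safe graph pattern, $\rho\ge2$ and $0<\varepsilon\le1/3$.*

1. *There is a snapshot-consistent client with error $\varepsilon$ whose cost is at most $n(\lambda/\varepsilon)^{O(\lambda)}$ whenever $\lambda\ge2$.*
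2. *For every $\delta>0$ there is a constant $C_\delta$ such that, if $\rho\ge C_\delta$, there is such a client with cost at most $n(\lambda/\varepsilon)^{(1+\delta)\lambda}$ whenever $\lambda\ge C_\delta$.*

*These clients are given $\rho$ and $\varepsilon$, but not $n$.*

The client fills a cache and then spot-checks it. A short check will usually miss a single stale entry, so passing it proves little. However, a stale cache always offers some chance of finding one more mismatch, and the rate limit caps the number of mismatches that can be found in quick succession. The client therefore places much more trust in a cache that it has just repaired many times.

Fix integers $1\le b\le\rho/2$ and $N\ge\rho$, where $N$ is a guess for $n$.

> **Algorithm 1.** *Attempt*$(N,b)$
>
> 1. Start with the empty cache and $j:=0$.
> 2. While the cache is not closed: if it has $N$ entries, return *overflow*; otherwise look up a missing IRI and store its context.
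> 3. Perform up to $b$ *checks*. A check looks up a uniformly random cached IRI. If its context differs from the stored one (a *mismatch*), store the new context, set $j:=j+1$, and go to line 2.
> 4. Return the cache and $j$.

Let
$$J=\left\lfloor\frac{4+N/\rho}{1-b/\rho}\right\rfloor .$$

**Lemma 2.** *An attempt finds at most $J$ mismatches and makes at most $N+(J+1)b$ lookups.*

*Proof.* A mismatch at $u$ implies a change of $u$ between two consecutive lookups of $u$ in this attempt. Hence different mismatches correspond to different changes. Up to its $j$-th mismatch, the attempt makes at most $N+jb$ lookups. Thus $j\le4+(N+jb)/\rho$, which gives $j\le J$. Line 3 is therefore entered at most $J+1$ times. ∎

A *phase* has a further parameter $0<\eta\le1/2$. Put $\theta=\eta b/N\le1/2$. The phase repeats attempts as follows.

- If an attempt overflows, the phase ends without output.
- If it returns a cache $K$ and a number $j$, then with probability $\theta^{J-j}$ the client outputs $[\![P]\!]_K$ and halts. Otherwise it starts another attempt.

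**Lemma 3.** *A phase makes at most $\theta^{-J}$ attempts in expectation. It produces an output that is not snapshot-consistent with probability at most $2\eta$.*

*Proof.* Every attempt ends the phase with probability at least $\theta^J$, which gives the first claim.

For the second, consider one attempt and condition on everything before it. Let its *level* $\ell$ be the returned number, or $J$ in case of overflow. The attempt ends the phase with probability
$$q=\sum_{l=0}^{J}\theta^{J-l}\Pr[\ell=l].$$
Let $B_j$ be the event that the attempt returns $j$ with a cache that was current at none of its last $b$ checks. By Lemma 1, an inconsistent output requires one of the events $B_j$.

Consider the execution of line 3 that follows exactly $j$ mismatches. For $1\le i\le b$, let $A_i$ be the event that this execution reaches its $i$-th check and the cache is not current at that step. Then $B_j\subseteq A_i$. Given $A_i$, the check finds a mismatch with probability at least $1/N$. Mismatches at different checks of this execution are disjoint events, and each implies $\ell>j$ by Lemma 2. Consequently,
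$$\Pr[\ell>j]\ \ge\ \frac1N\sum_{i=1}^b\Pr[A_i]\ \ge\ \frac bN\Pr[B_j].$$
The probability that this attempt produces an inconsistent output is thus at most
$$\sum_j\theta^{J-j}\Pr[B_j]\ \le\ \frac Nb\sum_l\Pr[\ell=l]\sum_{j<l}\theta^{J-j}\ \le\ \frac Nb\cdot\frac{\theta}{1-\theta}\,q\ \le\ 2\eta q .$$
Now remove the conditioning and sum over all attempts. At most one attempt ends the phase, so the total is at most $2\eta$. ∎

*Proof (Theorem 1).* Fix $0<\gamma\le1/2$ and let $b=\max\{1,\lfloor\gamma\rho\rfloor\}$, so that $\gamma\rho/2\le b\le\rho/2$. Run phases $i=1,2,\dots$ with
$$N_i=\lceil(1+\gamma)^i\rho\rceil,\qquad \eta_i=\varepsilon/(4i^2).$$
By Lemma 3, the error is at most $\sum_i2\eta_i<\varepsilon$.

Let $I$ be the first index with $N_I\ge n$. Phase $I$ cannot overflow, so no later phase is run. We have $I=O_\gamma(\log\lambda)$ and $N_I\le(1+\gamma)n+1$. The parameters of phase $I$ satisfy
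$$\theta^{-1}=O_\gamma\!\left(\frac{\lambda\log^2\lambda}{\varepsilon}\right),\qquad J\le\frac{5+(1+\gamma)\lambda}{1-b/\rho},$$
and these quantities are no larger in earlier phases. By Lemma 2 each attempt makes $O(n)$ lookups. The cost is therefore $O(In\theta^{-J})$.

With $\gamma=1/2$ we get $J\le10+3\lambda$, which proves part 1. If $\rho\ge1/\gamma$, then $b/\rho\le\gamma$ and $J\le10+(1+4\gamma)\lambda$. The cost is then at most $n(\lambda/\varepsilon)^{(1+5\gamma)\lambda}$ once $\lambda$ exceeds a constant depending on $\gamma$. This proves part 2. ∎

**Note 1.** The proof uses only that each random choice is independent of the past and of the present state. Theorem 1 therefore also holds if publishers choose their changes, within the same limits, after seeing the client's earlier lookups.

### 4.2 A Matching Lower Bound

A navigation pattern without concatenation and star is answered consistently by one lookup. For every other navigation pattern, the exponent in Theorem 1 is asymptotically optimal.

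**Theorem 2.** *Let $P$ be a navigation pattern that contains a concatenation or a star, and let $\delta>0$. There is a constant $C$ such that, for all $\rho\ge1$, $\lambda\ge C$ and $0<\varepsilon\le1/3$, every snapshot-consistent client with error $\varepsilon$ has cost at least*
$$n\,(\lambda/\varepsilon)^{(1-\delta)\lambda}.$$

We construct a Web whose result contains a clock, so that the client must commit to a short period of time. Occasionally a further answer appears in a random document and disappears again before a full crawl can finish. Almost $\lambda$ such answers could span any given period. The client can rule them out only in the rare periods for which most of these possibilities are already used up.

**Construction.** Fix a small $\gamma>0$ and assume that $\lambda$ is large. Write $P=\langle a,e,?x\rangle$. Every path expression has a nonempty word, so $L(e)$ contains a word $p_1\cdots p_k$ with $k\ge2$.

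The fixed part of the Web is a path from $a$ through fresh IRIs that spells $p_1\cdots p_{k-2}$, with $p_{k-1}$-triples from its end to fresh IRIs $r_0,\dots,r_h$. We can take $h=n-O(1)$. To *place* a literal $y$ at $r_s$ means to include the triple $\langle r_s,p_k,y\rangle$. By (F2), a literal is an answer exactly when it is placed somewhere.

Set
$$d=\left\lfloor\sqrt{(1-\gamma)h/\rho}\right\rfloor,\qquad m=d^2,\qquad M=(d-1)^2,\qquad \beta=\frac{8\varepsilon}{\gamma^2M}.$$
For large $\lambda$ we have $(1-2\gamma)\lambda\le M\le\lambda$ and $3\beta\le1$.

Fix a time limit $T$ and let $R=\lfloor T/\rho\rfloor$. An *index* is an integer in $[-m,R]$ that is not divisible by $d$. A *schedule* $\omega$ declares some indices *active* and assigns to each active $i$ a location $\omega(i)\in\{1,\dots,h\}$. We require that $i$ and $i+m$ are never both active. We draw a schedule with probability proportional to
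$$(\beta/h)^{\text{number of active indices}}.$$

Step $t$ belongs to *round* $\lfloor t/\rho\rfloor$. Take pairwise distinct literals $c_j$ and $y_i$. In round $\tau$, exactly the following literals are placed:

- the clock literal $c_{\lfloor\tau/d\rfloor}$, at $r_0$;
- for each active $i$ with $i\le\tau<i+m$, the literal $y_i$, at $r_{\omega(i)}$.

At most one context changes when round $\tau$ begins. Indeed, if $d$ divides $\tau$, then neither $\tau$ nor $\tau-m$ is an index, and only the clock changes. Otherwise the clock is unchanged, and at most one of $\tau$ and $\tau-m$ is active. Every schedule thus yields a $\rho$-slow evolving Web of size at most $n$.

For $0\le j\le R/d$, an index $i$ *covers* $j$ if $jd+d-m\le i\le jd$. If such an index is active, then $y_i$ is an answer whenever $c_j$ is. Exactly $M$ indices cover $j$, and they are pairwise incongruent modulo $m$.

An index $i$ is *free* if none of $i-m$, $i$ and $i+m$ is active. A schedule is *crowded* if some $j$ in the range $0\le j\le R/d$ is covered by fewer than $\gamma M$ free indices.

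**Lemma 4.** *The schedule is crowded with probability at most $(R+1)\,2^M(3\beta)^{(1-\gamma)M}$.*

*Proof.* Any $f$ given indices are all active with probability at most $\beta^f$. To see this, deactivate them. This multiplies the probability of a schedule by $(h/\beta)^f$, and each resulting schedule has at most $h^f$ preimages.

For indices $i$ covering the same $j$, the sets $\{i-m,i,i+m\}$ are disjoint. Hence $f$ given covering indices all fail to be free with probability at most $(3\beta)^f$. Take a union bound over $j$ and over the sets of more than $(1-\gamma)M$ covering indices. ∎

Call a run *good* if the schedule is not crowded and the client halts within $T$ steps with a snapshot-consistent output. Probabilities now range over both the schedule and the client's coins.

**Lemma 5.** *The output is inconsistent with probability at least $8\varepsilon\Pr[\text{the run is good}]$.*

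*Proof.* Fix the coins, and let $\omega$ be a schedule with a good run. The output contains exactly one clock literal $c_j$, and $j\le R/d$. For an index $i$ covering $j$, the output contains $y_i$ if and only if $i$ is active.

Choose a free index $i$ covering $j$. There are at least $\gamma M$ choices. Rounds $i,\dots,i+m-1$ contain at most $m\rho\le(1-\gamma)h$ steps. So there are at least $\gamma h$ locations $s$ such that the run does not look up $r_s$ during these rounds. Choose one, and obtain $\omega'$ from $\omega$ by activating $i$ at $s$. Since $i$ is free, $\omega'$ is a schedule. Its probability is $\beta/h$ times that of $\omega$.

On $\omega'$ the client receives the same responses and produces the same output. That output contains $c_j$ but not $y_i$, so it is inconsistent for $\omega'$.

Moreover, $\omega'$ determines $(\omega,i,s)$. The output on $\omega'$ determines $j$, and $i$ is the only active index covering $j$ whose literal is missing from the output. All schedules $\omega'$ obtained in this way are therefore distinct. Their total probability is at least
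$$\gamma M\cdot\gamma h\cdot\frac{\beta}{h}=8\varepsilon$$
times that of the schedules with a good run. Finally, average over the coins. ∎

*Proof (Theorem 2).* Let the client have finite cost $E$, and put $T=4E$. By Markov's inequality, it exceeds $T$ steps with probability at most $1/4$. It errs with probability at most $\varepsilon\le1/3$.

If the schedule were crowded with probability at most $1/6$, the run would be good with probability at least $1/4$. Lemma 5 would then give error at least $2\varepsilon$, a contradiction. By Lemma 4, it follows that
$$\frac{4E}{\rho}+1\ >\ \frac{2^{-M}}6\left(\frac{\gamma^2M}{24\varepsilon}\right)^{(1-\gamma)M}\ \ge\ 2^{-O_\gamma(\lambda)}\,(\lambda/\varepsilon)^{(1-3\gamma)\lambda}.$$
Since $\rho=n/\lambda$, we obtain $E\ge n(\lambda/\varepsilon)^{(1-4\gamma)\lambda}$ for all sufficiently large $\lambda$, uniformly in $\rho$ and $\varepsilon$. Take $\gamma=\min\{\delta/4,1/8\}$. ∎

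**Remark 1.** For these patterns, constant error and $2\le\rho\le n/2$, Theorems 1 and 2 show that polynomial cost is attainable exactly when $\lambda=O(\log n/\log\log n)$. Letting $\varepsilon\to0$ in Theorem 2 shows that, once $\lambda$ exceeds a constant, no error-free client has finite cost. This includes all deterministic clients.

## 5 Weaker Guarantees and Versioned Documents

The proof of Theorem 2 uses two features of the problem: the whole result must refer to one moment, and an edit can be undone without a trace. We now remove each of them.

### 5.1 Two Positive Results

**Proposition 1.** *Let $P$ be a star-free navigation pattern whose words have length at most $k$, and let $\rho\ge10k$. Given $n$, a client can be answer-wise consistent with error $\varepsilon\le1/3$ at cost $O(n^{2k}\log(n/\varepsilon))$.*

*Proof.* Let $P=\langle a,e,?x\rangle$. A *trial* consists of five passes of $k$ lookups each. The first pass walks from $a$, following a uniformly random triple of each context it reads. If it gets stuck, it is padded with lookups of $a$. The other passes repeat the same lookups. If all five passes return the same contexts, the client reports the end of every prefix of the walk that spells a word of $L(e)$.

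At most four changes occur within a trial. One pass therefore reads its contexts from a single state, so every reported answer held at some moment.

Among $Q$ consecutive trials, at least $Q/2-4$ contain no change. A context has at most $2n^2$ triples. Each such trial thus reports a given answer that holds throughout with probability at least $(2n^2)^{-k}$, independently of the other trials. There are at most $2n$ such answers, so $Q=O(n^{2k}\log(n/\varepsilon))$ trials suffice. ∎

Call an evolving Web *versioned* if no context, once changed, ever returns to an earlier value. Publishers can ensure this by including a modification time.

**Proposition 2.** *Let $P$ be a Web-safe graph pattern, $\rho\ge320$ and $\lambda\ge1$. On versioned Webs there is an error-free snapshot-consistent client of cost $n^22^{O(\lambda)}$.*

*Proof idea.* The client reads all known IRIs twice, in independent random orders, until both passes yield the same closed cache. The passes agree with probability $2^{-O(\lambda)}$. Appendix B gives the full proof.

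### 5.2 The Star Remains Exponential

Even both relaxations together do not make a star cheap.

**Theorem 3.** *Let $P$ be a navigation pattern that contains a star. There are constants $\kappa,C>0$ such that, for all $\rho\ge1$ and $\lambda\ge C$, every answer-wise consistent client with error $1/3$ has cost at least $n2^{\kappa\lambda}$. This holds even on versioned Webs in which each context that ever changes states the time of its last change.*

**Construction.** Let $P=\langle a,e,?x\rangle$. Since $L(e)$ has arbitrarily long words, there are nonempty words $u,v,z$ with $uv^iz\in L(e)$ for all $i\ge0$. Write $v=pv'$, where $p$ is a letter.

Take fresh IRIs $w_{i,c}$ for $1\le i\le h+1$ and $c\in\{0,1\}$, and a fresh *target* IRI. The fixed part of the Web consists of the following paths, whose inner nodes are fresh:

- a path spelling $u$ from $a$ to $w_{1,0}$;
- a path spelling $z$ from $w_{h+1,0}$ to the target;
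- for $i\ge2$, a path spelling $v'$ from a fresh IRI $w'_{i,c}$ to $w_{i,c}$, where $w'_{i,c}=w_{i,c}$ if $v'$ is empty.

For $i\le h$, call $\{w_{i,0},w_{i,1}\}$ *column $i$*. A vector $x\in\{0,1\}^h$ is represented by the triples $\langle w_{i,c},p,w'_{i+1,c\oplus x_i}\rangle$. Both IRIs of a column also have a $p$-triple to a literal that gives the time of the column's last update. By (F2), the target is an answer if and only if $x$ has even parity. The size is at most $n$ for a suitable $h=\Theta(n)$.

Set
$$m=\lfloor h/(272\rho)\rfloor,\qquad \Lambda=8m\rho,\qquad G=2^{m-1},\qquad T=G\Lambda .$$
Divide the first $T$ steps into *epochs* $0,\dots,G-1$ of length $\Lambda$.

The updates are organized by a grid of *sites* $(g,y)$, with $0\le g\le G$ and $1\le y\le m$. Epoch $g$ processes the $2m-1$ grid edges of the forms $(g,y)(g,y+1)$ and $(g,y)(g+1,y)$. It processes them in a fixed order, one after every $4\rho$ steps.

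Choose, uniformly and independently, an initial vector $x$, a column for every site, and a bit for every edge. To process an edge, add its bit modulo 2 to the column of each of its two sites, and renew the modification times of these columns. The times are renewed even if the bit is zero. After step $T$ nothing changes.

Each edge changes at most four contexts, so the Web is $\rho$-slow and versioned. The parity of $x$ never changes. Hence the target is an answer either always or never.

The *window* of site $(g,y)$ consists of epochs $g-1$ and $g$, as far as they exist. Every processed edge at a site is processed within that site's window. A site is *exposed* if the client looks up its column during its window.

A *crossing* is a simple grid path of unexposed sites that starts with $g=0$ and ends on first reaching $g=G$.

**Lemma 6.** *For every client, a crossing exists with probability at least $7/8$.*

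*Proof.* Fix the coins, the initial vector and the edge bits. At each step, reveal for every site whose window has begun whether its column is the one being looked up. These revelations determine all responses, and hence the next lookup.

Conditional on the revelations so far, the columns of the sites are independent. A site that is in its window and not yet exposed has a column that is uniform over at least $h-2\Lambda$ possibilities. Therefore $m$ given sites are first exposed at prescribed steps of their windows with probability at most $(h-2\Lambda)^{-m}$. Summing over these steps, the sites are all exposed with probability at most
$$\left(\frac{2\Lambda}{h-2\Lambda}\right)^m\le16^{-m},$$
because $34\Lambda\le h$.

We use the standard duality for site percolation on a rectangular grid [16]. If no path of unexposed sites with horizontal and vertical steps joins the left and right sides, then a path of exposed sites joins the bottom and top sides, with diagonal steps also allowed. Such a path can be taken simple, and it has at least $m$ sites. There are at most $(G+1)8^{m-1}$ choices for its first $m$ sites. Thus no crossing exists with probability at most $(G+1)8^{m-1}16^{-m}\le1/8$. ∎

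*Proof (Theorem 3).* Suppose the cost is at most $T/10$. Let $\mathcal E$ be the event that a crossing exists and the client halts within $T$ steps. By Lemma 6 and Markov's inequality, $\Pr[\mathcal E]\ge31/40$.

Given an outcome in $\mathcal E$, take its first crossing in a fixed ordering of paths. Flip the initial bit of the column of the first site, and flip the bits of all edges of the crossing. Keep the coins and the columns of the sites. The new outcome has the same probability and the opposite parity.

Associate the initial flip with the first site, and each edge flip with both of its sites. Then every site of the crossing has two flips, except the last, which has one. At a step $t\le T$, a site contributes a difference between the two vectors only if exactly one of its flips has taken effect. In that case $t$ lies in the site's window. Since the site is unexposed, the original run does not look up its column at step $t$. The modification times are identical in the two Webs. By induction on $t$, the client therefore makes the same lookups and receives the same responses.

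In particular, the exposed sites and the first crossing are unchanged. The transformation is thus a probability-preserving involution on $\mathcal E$. Paired outcomes have the same output, but the target is always an answer in one and never in the other. The error is therefore at least $\Pr[\mathcal E]/2>1/3$, a contradiction.

Hence the cost exceeds $T/10$. Since $m=\Omega(\lambda)$ and $\Lambda=\Omega(n)$, this is $n2^{\Omega(\lambda)}$ for large $\lambda$. ∎

## 6 Concluding Remarks and Future Work

Every Web-safe pattern can be evaluated consistently, with any positive error probability, on a $\rho$-slow Web of finite size with $\rho\ge2$. The cost, however, can be enormous even for a path of two steps. The table summarizes the bounds for a fixed navigation pattern, with error $1/3$, known $n$, and $\rho,\lambda\to\infty$.

| Path expression | Snapshot consistency | Answer-wise consistency |
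|---|---|---|
| no concatenation, no star | $1$ | $1$ |
| concatenation, no star | $n\lambda^{(1\pm o(1))\lambda}$ | $n^{O(1)}$ |
| star | $n\lambda^{(1\pm o(1))\lambda}$ | between $n2^{\Omega(\lambda)}$ and $n\lambda^{(1+o(1))\lambda}$ |

On versioned Webs, both entries of the last row lie between $n2^{\Omega(\lambda)}$ and $n^22^{O(\lambda)}$.

Three questions remain open. First, without versions, the answer-wise bounds for stars differ by a factor of order $\log\lambda$ in the exponent. Second, Theorem 3 changes four contexts at once, and we do not know whether it holds for isolated changes. Third, Theorem 1 covers all Web-safe graph patterns, but our classification covers only navigation patterns. Extending it to AND, UNION and OPT would show which of these queries remain affordable on a changing Web.

## Appendix A: Proof of Lemma 1

Run an algorithm witnessing the Web-safeness of $P$ on the Web $K$. It looks up a finite set $Z$ of IRIs. Let $X$ be the finite set of IRIs that occur in the triples of $W$ but have no entry in $K$. Choose a permutation $\pi$ that exchanges $X$ with fresh IRIs outside $Z$ and fixes everything else. Since $K$ is closed, $\pi$ fixes all terms of $K$ and $P$.

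Extend $K$ to a Web $W'$ as follows. For every $u\in X$, let $\pi(u)$ retrieve a document consisting of $\pi(C^W(u))$. Add one more document that contains the $\pi$-images of all triples of $W$. It is retrieved only by a fresh IRI outside $Z$ that occurs in no triple, so it contributes no context.

Since $K$ is current, the union of contexts and the set of terms of $W'$ are the $\pi$-images of those of $W$. By (F1), $[\![P]\!]_{W'}=\pi([\![P]\!]_W)$. All lookups in $Z$ have the same responses in $W'$ as in $K$, so $[\![P]\!]_{W'}=[\![P]\!]_K$. Finally, $\pi$ fixes $[\![P]\!]_K$ by (F1). Applying $\pi^{-1}$ gives the claim. ∎

## Appendix B: Proof of Proposition 2

The client maintains a set $U$ of IRIs, initially those of $P$. In each iteration it makes a uniformly random number of dummy lookups from $\{0,\dots,\rho-1\}$. It then reads all of $U$ twice, in independent uniformly random orders. If a context mentions IRIs outside $U$, it adds them to $U$ and starts a new iteration. Otherwise, if the passes agree, it evaluates $P$ on the resulting cache and halts. If they disagree, it starts a new iteration.

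Let $t$ be the last step of the first pass. In a versioned Web, a context that has the same value at two steps is constant between them. If the client halts, its cache is therefore closed and current for $W_t$. By Lemma 1 the output is snapshot-consistent.

It remains to bound the probability that the passes agree. They do so if there is no change at time $t$ and the following holds for every $u\in U$ and $0<d<|U|$:

- if $u$ changes at time $t-d$, it is among the last $d$ IRIs of the first pass;
- if $u$ changes at time $t+d$, it is among the first $d$ IRIs of the second pass.

Given the earlier iterations, $t$ is uniform over $\rho$ consecutive values. At most five changes lie within distance $\rho/40$ of this range, and each is that close to at most $\rho/20+1$ values. With probability at least $1/2$, all changes are therefore at distance at least $\rho/40$ from $t$.

Fix such a $t$, and consider the changes on one side of it in order of distance. The $i$-th has distance
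$$d_i\ \ge\ \max\{\rho/40,\ (i-4)\rho\}\ \ge\ i\rho/160 .$$
Reveal the positions of their IRIs in the corresponding pass, one at a time. The $i$-th change imposes no new condition if its IRI is outside $U$, if that IRI has already been placed successfully, or if $d_i\ge|U|$. Otherwise its condition holds with conditional probability at least
$$\frac{d_i-i+1}{n}\ \ge\ \frac{i}{320\lambda},$$
since $\rho\ge320$. All conditions on this side thus hold with probability at least
$$\prod_{i\ge1}\min\left\{1,\frac{i}{320\lambda}\right\}\ \ge\ \exp(-320\lambda),$$
where we used $s^k/k!\le\exp(s)$. The two orders are independent, so the passes agree with probability at least $\frac12\exp(-640\lambda)$.

Whenever the passes agree, the client halts or enlarges $U$, and $U$ is enlarged at most $n$ times. An iteration takes at most $2n+\rho\le3n$ lookups. The cost is therefore at most $6n(n+1)\exp(640\lambda)$. ∎
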